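# On the limits of precision in cluster-randomized trials with unequal, non-informative cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-model analysis of covariance (ANCOVA) and its least-squares competitors consistently estimate the average treatment effect in cluster-randomized trials with non-informative enrollment, even when their working models are wrong. When cluster sizes vary, none of them is always the most precise. We determine the best possible precision for independent clusters with bounded, non-informative sizes and identically distributed but arbitrarily dependent members. We derive the semiparametric efficiency bound and construct an estimator that attains it at every distribution with finite outcome variance. Suppose further that members are independent given their cluster, and that outcomes are unrelated to other members' covariates given one's own. The bound is then the classical mixed-model variance formula with the intracluster correlation replaced by an operator. With correct regression functions, random-intercept weighting loses at most a factor that depends only on the cluster-size distribution, and this factor is sharp. Finally, for conditionally independent real outcomes without covariates, we solve the finite-sample minimax problem. Among all estimators, a random-intercept estimator whose correlation is fixed by the cluster sizes minimizes the worst-case ratio of mean squared error to the bound. Our efficient estimator can be chosen to attain this minimax value asymptotically.

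## 1 Introduction

### 1.1 Model-robust analyses of cluster-randomized trials

A cluster-randomized trial (CRT) assigns whole groups to treatment, and the groups rarely have the same size. Its analysis must therefore decide how to adjust for covariates and how to weight the clusters. Cluster-level regression weights clusters equally, and individual-level least squares weights them by their size $N$. A random-intercept model uses $N/\{1+(N-1)\rho\}$, where $\rho$ is the intracluster correlation coefficient (ICC); see Kerry and Bland (2001).

Wang et al. (2021) proved that mixed-model ANCOVA is consistent and asymptotically normal under arbitrary misspecification when enrollment is non-informative. Su and Ding (2021) studied the least-squares estimators. Much subsequent work allows informative cluster sizes (Bugni et al., 2022; Wang et al., 2024). There the estimand dictates the weights, so the question of how best to weight does not arise.

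### 1.2 Precision with unequal cluster sizes

Wang et al. (2021) ordered the adjusted estimators by precision when all clusters have the same size. For unequal sizes they showed that the ordering depends on the data-generating distribution. Three questions remain.

1. What is the smallest variance that a model-robust method can have, and does one method always achieve it?
2. How far from this variance can a mixed model be?
3. Can an improvement on the mixed model be guaranteed with finitely many clusters?

Optimizing a working correlation, as in Young and Shah (2024), does not settle these questions, because the best estimator is generally not a weighted average of residuals. Medical costs illustrate why. Routine costs may be strongly clustered while rare catastrophic costs are not clustered at all. The first component should be averaged over clusters and the second over individuals, and no single ICC does both.

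### 1.3 Our contributions

First, we find the efficiency bound (Theorem 1) and an estimator that attains it at every distribution in the model (Theorem 2). The only regularity condition is finite outcome variance. Once each arm contains four clusters of each size, the estimator is exactly unbiased and obeys a distribution-free variance inequality.

Second, under a nonparametric two-level structure (Assumption 3), we obtain the bound in closed form (Theorem 3). We characterize when random-intercept weighting is efficient and find its exact worst-case loss $\Gamma$ (Theorem 4).

Third, under that structure and without covariates, we show that the same constant is the exact minimax value over all estimators, for any number of clusters (Theorem 5). A random-intercept estimator attains it, and is the only estimator to do so when the two arms have the same cluster sizes.

Several ingredients are classical. For a single cluster size, our bound is that of Hahn (1998) applied to cluster means. Across sizes it is a parallel sum in the sense of Anderson and Duffin (1969). The closest efficiency theory concerns bivariate laws with known or equal marginals, under conditions on the joint distribution (Bickel et al., 1991; Peng and Schick, 2005). We avoid such conditions by repairing the constraints along a path with a negligible amount of added mass. Our estimator combines a growing set of moment restrictions (Chamberlain, 1987) with sample splitting (Schick, 1986). The minimax lower bound hides structure at a fine scale, an idea from Ritov and Bickel (1990) and Robins and Ritov (1997). The number $1/\Gamma$ is the minimum over the ICC of the relative efficiency studied by van Breukelen et al. (2007). To our knowledge, its roles in Theorems 4 and 5 are new.

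Section 2 gives the setting, Section 3 the efficiency theory, and Section 4 the results for mixed models. Section 5 gives numerical values and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Notation, Assumptions and Classical Estimators

### 2.1 Notation and general setup

There are $m$ clusters, each with a source population of $n$ individuals. Individual $j$ in cluster $i$ has covariates $X_{ij}\in\mathbb R^p$ and potential outcomes $Y_{ij}(1),Y_{ij}(0)$ in a Borel set $\mathcal Y\subseteq\mathbb R$. Let $W_i$ collect these variables over $j$. Let $A_i$ be the treatment, $M_i\in\{0,1\}^n$ the vector of enrollment indicators, and $N_i\ge2$ the number enrolled.

**Assumption 1 (Sampling and randomization).** (a) The $W_i$ are independent and identically distributed (i.i.d.). (b) For each $a$, the pair $(X_{ij},Y_{ij}(a))$ has the same law $P_a$ for every $j$, and $v=\operatorname{Var}Y_{ij}(1)+\operatorname{Var}Y_{ij}(0)<\infty$. (c) The $A_i$ are i.i.d. with $P(A_i=a)=\pi_a\in(0,1)$, independently of the $W_i$.

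**Assumption 2 (Non-informative enrollment).** The $M_i$ are i.i.d. and independent of all the $W_i$ and $A_i$.

The estimand is $\Delta=\mu_1-\mu_0$, where $\mu_a=E\,Y_{ij}(a)$. The source size $n$ is finite but unspecified, and the labels $j$ are not observed. A cluster's data are $D=(A,N,Z_1,\dots,Z_N)$, where the pairs $Z=(X,Y)$ of its enrolled members are listed in random order.

This is the framework of Wang et al. (2021), with one change. They impose Assumption 1(b) on the triple $(X,Y(1),Y(0))$, although their calculations use it only arm by arm. Without covariates the two versions give the same observed-data model. With covariates ours can be larger, and our lower bounds refer to ours.

Let $\mathcal K$ be the support of $N$ and $p_k=P(N=k)$. A *cell* is a pair $c=(a,k)$, with probability $q_c=\pi_ap_k$. Write $F_c=F_{ak}$ for the exchangeable law of $(Z_1,\dots,Z_k)$ in that cell and $E_c$ for its expectation. Put $\mathbf X=(X_1,\dots,X_N)$ and $\bar f=N^{-1}\sum_jf(Z_j)$.

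**Proposition 1.** An observed-data law with finite outcome variance arises under Assumptions 1 and 2 if and only if $A$ is independent of $N$ and

- (R1) the law of $Z_1$ under $F_{ak}$ does not depend on $k$;
- (R2) the law of $\mathbf X$ under $F_{ak}$ does not depend on $a$.

We call this model $\mathcal M$. A *path* is a one-parameter submodel that is differentiable in quadratic mean and has bounded second outcome moments. An estimator is *regular* if its centered limit law is the same under all $m^{-1/2}$ perturbations along paths (van der Vaart, 1998, Chapter 25).

### 2.2 The classical estimators

Wang et al. (2021, Supplementary Material) derived influence functions for the mixed-model, individual-level and cluster-level estimators, with and without covariates and interactions, and for the scaled-total estimator of Su and Ding (2021). All have the form

$$
\frac{2A-1}{\pi_A}\,w(N)\{\bar Y-\mu_A-\beta_A^\top(\bar X-EX)\}+w'(N)(\beta_1-\beta_0)^\top(\bar X-EX),\tag{1}
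$$

with $Ew(N)=Ew'(N)=1$. Whenever we refer to (1), we assume that $X$ has finite variance.

## 3 Theoretical Results on Efficiency

### 3.1 The efficiency bound

For $h_a\in L^2(P_a)$, define

$$
Q_k(h_1,h_0)=\sum_{a}\frac{E\operatorname{Var}_{ak}(\bar h_a\mid\mathbf X)}{\pi_a}+\operatorname{Var}\{E_{1k}(\bar h_1\mid\mathbf X)-E_{0k}(\bar h_0\mid\mathbf X)\},
$$

where the outer moments refer to the law of $\mathbf X$ given $N=k$. Let $y$ denote the function $(x,y)\mapsto y$, and set

$$
V^*=\inf\Big\{\sum_kp_kQ_k(h_{1k},h_{0k}):\ \sum_kp_kh_{ak}=y\ \text{ for }a=0,1\Big\}.\tag{2}
$$

**Theorem 1.** Under Assumptions 1 and 2:

(a) $\Delta$ has an efficient influence function $\varphi^*$ in $\mathcal M$, with $E\varphi^{*2}=V^*$. The limit law of every regular estimator is the convolution of $N(0,V^*)$ with another law.

(b) Every influence function of the form (1) has variance at least $V^*$.

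Formula (2) divides the outcome into pieces and lets each cluster size estimate the treatment effect on one piece. Ordinary weighting corresponds to $h_{ak}=w(k)y$. The efficient division may be nonlinear and may involve covariates.

### 3.2 An estimator that attains the bound

Call $(A_i,N_i)_{i\le m}$ the *design*, and let $m_c$ be the number of clusters in cell $c$. A *family* $t=(t_c)$ assigns to each cell a square-integrable symmetric function of a cluster's data. Define

$$
T(t)=\sum_c\frac1{m_c}\sum_{i\text{ in cell }c}t_c(D_i),\qquad \langle t,t'\rangle_m=\sum_c\frac m{m_c}\operatorname{Cov}_c(t_c,t'_c).
$$

Given the design, $m\operatorname{Var}T(t)=\|t\|_m^2$. By Proposition 1, $T(t)$ has mean zero for the following *null families*, whose unlisted entries are zero:

- (I) $t_{ak}=\bar f$ and $t_{al}=-\bar f$, for an arm $a$, sizes $k\ne l$ and a function $f(x,y)$;
- (II) $t_{1k}=g(\mathbf X)$ and $t_{0k}=-g(\mathbf X)$, for a size $k$ and a symmetric function $g$.

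Enumerate as $t^1,t^2,\dots$ the null families in which $f$ is the indicator of a box with rational vertices, or $g$ is such an indicator averaged over orderings of the members. Pad the list with zeros if it is finite.

Start from any weighted difference of cluster means, $T(t^0)$. Here $t^0_{ak}=(2a-1)\omega_{ak}\bar Y$, where the $\omega_{ak}\ge0$ depend only on the design and $\sum_k\omega_{ak}=1$. For an integer $J\ge1$, put

$$
\Sigma=(\langle t^j,t^l\rangle_m)_{1\le j,l\le J},\qquad\gamma=(\langle t^j,t^0\rangle_m)_{1\le j\le J},\qquad V_0=\|t^0\|_m^2.
$$

Split each cell by cluster index into two halves whose sizes differ by at most one. For half $b\in\{1,2\}$, obtain $\widehat\Sigma_b,\widehat\gamma_b,\widehat V_{0b}$ by replacing each $\operatorname{Cov}_c$ with the unbiased sample covariance in that half. Let $\mathbf T_b$ be $(T(t^1),\dots,T(t^J))^\top$ computed from the cell averages of that half. Define

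$$
\widehat\alpha_b=(\widehat\Sigma_b+J^{-1}I)^{-1}\widehat\gamma_b,\qquad
\widehat\Delta=T(t^0)-\tfrac12\big(\widehat\alpha_1^\top\mathbf T_2+\widehat\alpha_2^\top\mathbf T_1\big),
$$

and $\widehat V=\frac12\sum_b(\widehat V_{0b}-\widehat\gamma_b^\top\widehat\alpha_b)$. If some cell has fewer than four clusters, set $\widehat\Delta=\widehat V=0$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(a) Given any design with $m_c\ge\max(4,\kappa m)$ for all $c$, where $\kappa>0$, the estimator $\widehat\Delta$ is unbiased and

$$
\{m\operatorname{Var}\widehat\Delta\}^{1/2}\le\min_{\alpha\in\mathbb R^J}\Big\{\Big\|t^0-\sum_j\alpha_jt^j\Big\|_m^2+\frac{|\alpha|^2}J\Big\}^{1/2}+C\Big(\frac{vJ^6}m\Big)^{1/2},\tag{3}
$$

where $C$ depends only on $\kappa$.

(b) If $J\to\infty$ and $J^6/m\to0$, then at every law in $\mathcal M$,

$$
\sqrt m(\widehat\Delta-\Delta)=m^{-1/2}\sum_i\varphi^*(D_i)+o_p(1),\qquad\widehat V\xrightarrow{p}V^*.
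$$

Hence $\widehat\Delta$ is regular and efficient, and its Wald intervals are asymptotically valid when $V^*>0$.

One estimator is therefore asymptotically at least as precise as all the classical ones, for any allocation ratio and any within-cluster dependence. Taking $\alpha=0$ in (3) also shows that the possible harm from adjustment, relative to $v/m$, vanishes uniformly over all distributions.

## 4 Precision of Mixed Models

### 4.1 When is a random intercept enough?

**Assumption 3 (Two-level structure).** For each $a$: (a) the pairs $(X_{ij},Y_{ij}(a))$, $j\le n$, are i.i.d. given a latent cluster variable $\theta_i$; (b) given $X_{ij}$, the outcome $Y_{ij}(a)$ is independent of the other members' covariates.

The latent variable is unrestricted, so random slopes, heteroscedasticity and non-normality are allowed. Part (b) holds in mixed models whose random effects are independent of the covariates, and it is vacuous without covariates. Unless we say otherwise, Assumption 3 describes the true law and the model remains $\mathcal M$.

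Define the *intracluster correlation operator* on $L^2(P_a)$ by

$$
K_af(z)=E\{f(Z_2)\mid Z_1=z,\,A=a\},
$$

and similarly $K_Xg(x)=E\{g(X_2)\mid X_1=x\}$. Both are self-adjoint with spectrum in $[0,1]$. The ordinary ICC of a centered function $f$ is $\langle f,Kf\rangle/\|f\|^2$. Let $\eta_a(x)=E\{Y(a)\mid X=x\}$, and define the residual $e_a=y-\eta_a$ and the centered conditional effect $\delta=\eta_1-\eta_0-\Delta$. With $\bar N=EN$, put

$$
d_k(r)=r+\frac{1-r}k,\qquad\Phi(r)=\Big\{E\frac1{d_N(r)}\Big\}^{-1},\qquad\Gamma=\max_{0\le r\le1}\frac{\Phi(r)}{d_{\bar N}(r)}.
$$

Thus $\Phi(r)$ is the usual asymptotic variance of a random-intercept mean, for an outcome with unit variance and ICC $r$.

**Theorem 3.** Under Assumptions 1–3,

$$
V^*=\frac{\langle e_1,\Phi(K_1)e_1\rangle}{\pi_1}+\frac{\langle e_0,\Phi(K_0)e_0\rangle}{\pi_0}+\langle\delta,\Phi(K_X)\delta\rangle.\tag{4}
$$

We compare $V^*$ with two benchmarks.

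- $V_{\rm ri}$ replaces each operator in (4) with the ordinary ICC of the function on which it acts. It is the variance obtained from the true regression functions when each of the three terms receives its own optimal random-intercept weights. Without covariates, it is the asymptotic variance of random-intercept estimation in each arm with consistently estimated variance components.
- $V_{\rm eq}$ replaces $\Phi$ in (4) with $d_{\bar N}$. It is the bound for equal clusters of size $\bar N$.

**Theorem 4.** Suppose that Assumptions 1–3 hold and $N$ is not constant.

(a) We have $V_{\rm eq}\le V^*\le V_{\rm ri}\le\Gamma V_{\rm eq}$. Moreover, $V_{\rm ri}=V^*$ if and only if each of $e_1,e_0,\delta$ is zero or an eigenfunction of its operator.

(b) For real outcomes and every size distribution, $\sup V_{\rm ri}/V^*=\Gamma>1$. The supremum is already approached without covariates, with a normal random intercept and independent symmetric errors.

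(c) If ${\rm cv}$ is the coefficient of variation of $N$ and $R=\max\mathcal K/\min\mathcal K$, then

$$
\Gamma\le\min\Big\{1+{\rm cv}^2,\ \frac{(1+\sqrt R)^2}{4\sqrt R}\Big\}.
$$

(d) Without covariates, every estimator that is regular in the smaller model defined by Assumption 3 has asymptotic variance at least $V_{\rm eq}$, and hence at least $V_{\rm ri}/\Gamma$.

(e) Let $\pi_1=1/2$ and $\eta_a(x)=\mu_a+\beta^\top(x-EX)$. Suppose that the regularity conditions of Wang et al. (2021, Assumption 3) hold on a parameter set containing the true coefficients and the arm-averaged residual variance components. Then mixed-model ANCOVA without interactions has asymptotic variance at most $\Gamma V^*$.

For a binary outcome without covariates, the centered functions form a space of dimension at most one. By part (a), the *linear* mixed model fitted in each arm is then exactly efficient, whatever the distribution of the cluster effects.

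Continuous outcomes behave differently. Suppose that the residual is $b+\epsilon$, with a random intercept $b\sim N(0,\tau^2)$, $\tau>0$, and i.i.d. errors, independent of each other and of the covariates. The eigenfunction condition becomes $E(b\mid b+\epsilon)=\rho(b+\epsilon)$. In terms of the characteristic function $\chi$ of $\epsilon$, it reads $\rho\chi'(u)=-(1-\rho)\tau^2u\chi(u)$, which forces normality. This is a classical characterization (Kagan et al., 1973). Hence any non-normal error law makes random-intercept weighting inefficient.

### 4.2 Can an improvement be guaranteed in a finite trial?

In this subsection there are no covariates and $\mathcal Y=\mathbb R$. We condition on a design with $m_a$ clusters in arm $a$ and at least two distinct sizes in each arm. Compute $\bar N_a,\Phi_a,\Gamma_a$ from the empirical size distribution of arm $a$. Let $r_a$ be the maximizer defining $\Gamma_a$; we show that it is unique and lies in $(0,1)$.

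The efficiency bound for this design, and the worst-case ratio of an estimator $T$ to it, are

$$
V_m^*(P)=\sum_a\frac{\langle e_a,\Phi_a(K_a)e_a\rangle}{m_a},\qquad
\mathcal R(T)=\sup_P\frac{E_P(T-\Delta)^2}{V_m^*(P)}.
$$

The supremum is over all laws satisfying Assumptions 1–3 with $v>0$. Let $T^\circ$ be the difference between arms of the weighted averages of cluster means, with weights $N_i/\{1+(N_i-1)r_{A_i}\}$.

**Theorem 5.** In this setting:

(a) For every such design,

$$
\inf_T\mathcal R(T)=\mathcal R(T^\circ)=\max(\Gamma_0,\Gamma_1),
$$

where the infimum is over all measurable estimators, biased or not.

(b) If $\Gamma_0=\Gamma_1$, every minimax estimator equals $T^\circ$ for Lebesgue-almost all outcome vectors.

(c) If the design satisfies the condition of Theorem 2(a) and $\widehat\Delta$ starts from $T^\circ$, then

$$
\mathcal R(\widehat\Delta)^{1/2}\le\max(\Gamma_0,\Gamma_1)^{1/2}+C\{(\max\mathcal K)J^6/m\}^{1/2}.
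$$

The efficiency bound can thus be attained at every fixed distribution, yet no number of clusters allows it to be approached uniformly. The best uniform guarantee belongs to a mixed model whose ICC is chosen before any outcome is seen. By part (c), pointwise efficiency costs nothing asymptotically in the worst case.

The proof also gives a planning formula. For every law in this setting, the variance contributed to $T^\circ$ by arm $a$ is exactly $\Gamma_a$ times its value under equal cluster sizes with the same mean.

### 4.3 Does a standard mixed model dominate the classical estimators?

The estimator of Theorem 2 needs several clusters of each size. A simpler one pools across sizes by modeling the covariates as responses with equal means in the two arms. This is the constrained baseline analysis of Liang and Zeger (2000) and Hooper et al. (2018).

Let $U$ be a fixed, square-integrable vector function of $(X,Y)$ that includes $X$ and $Y$. Write $E(U\mid A=a)=H_a\vartheta$, where $\vartheta$ lists the common mean of $X$ and the arm-specific means of the other entries, and write $\Delta=u^\top\vartheta$.

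Suppose that the law of $(Z_1,Z_2)$ under $F_{ak}$ does not depend on $k$. This holds under Assumption 3(a), and also whenever enrollment is by simple random sampling. Then

$$
\Omega_{ak}=\operatorname{Var}_{ak}(\bar U)=k^{-1}\operatorname{Var}_a(U_1)+(1-k^{-1})\operatorname{Cov}_a(U_1,U_2),
$$

as in a multivariate random-intercept model. Estimate the two matrices in each arm by sample moments, and estimate $\vartheta$ by generalized least squares.

**Proposition 2.** Suppose that Assumptions 1 and 2 and this pair condition hold, and that the $\Omega_{ak}$ are nonsingular. The resulting estimator of $\Delta$ is asymptotically normal with variance $u^\top\{E(H_A^\top\Omega_{AN}^{-1}H_A)\}^{-1}u$. This is at most the variance of every influence function (1). Its model-based plug-in estimate is consistent for every allocation ratio.

## 5 Numerical Illustration

Wang et al. (2021) reanalyzed three trials whose cluster sizes had coefficients of variation 0.16, 0.41 and 0.59. Theorem 4(c) bounds $\Gamma$ by 1.03, 1.17 and 1.35, respectively. In a design like the first, and under Assumption 3, almost nothing can be gained beyond good regression functions and random-intercept weights.

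Now let three quarters of the clusters have size 10 and the rest size 90. Then $\bar N=30$ and $\Gamma=4/3$, attained at $r=1/31$. A mixed model can need up to one third more clusters than the efficient estimator, at an ICC of about 0.03. The minimax estimator gives a large cluster three times the weight of a small one.

## 6 Discussion

With unequal, non-informative cluster sizes there is a best model-robust analysis. Under the two-level structure, it weights each spectral component of the outcome by that component's own intracluster correlation. Random-intercept weighting is the approximation with a single correlation, and $\Gamma$ is its exact worst-case cost.

The results have limits. All of them use non-informative enrollment, without which different weights generally target different estimands. Theorem 2 keeps the set of sizes fixed, its constant grows when some sizes are rare, and we have not studied its performance by simulation. Theorem 4 measures the cost of the weights and not the cost of a wrong regression function. Theorem 5 excludes covariates, and its least favorable laws are irregular, so smoothness assumptions may permit better uniform guarantees.

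## References

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics*, 19:1316–1346.

Bugni, F., Canay, I., Shaikh, A., and Tabord-Meehan, M. (2022). Inference for cluster randomized experiments with non-ignorable cluster sizes. arXiv:2204.08356.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331.

Hooper, R., Forbes, A., Hemming, K., Takeda, A., and Beresford, L. (2018). Analysis of cluster randomised trials with an assessment of outcome at baseline. *BMJ*, 360:k1121.

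Kagan, A. M., Linnik, Y. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kerry, S. M. and Bland, J. M. (2001). Unequal cluster sizes for trials in English and Welsh general practice: implications for sample size calculations. *Statistics in Medicine*, 20:377–390.

Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd edition. Springer.

Liang, K.-Y. and Zeger, S. L. (2000). Longitudinal data analysis of continuous and discrete responses for pre-post designs. *Sankhyā B*, 62:134–148.

Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the least-squares approach. *Journal of Multivariate Analysis*, 95:385–409.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18:925–938.

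Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. *Journal of the Royal Statistical Society, Series B*, 83:994–1015.

van Breukelen, G. J. P., Candel, M. J. J. M., and Berger, M. P. F. (2007). Relative efficiency of unequal versus equal cluster sizes in cluster randomized and multicentre trials. *Statistics in Medicine*, 26:2589–2603.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B., Harhay, M. O., Tong, J., Small, D. S., Morris, T. P., and Li, F. (2021). On the mixed-model analysis of covariance in cluster-randomized trials. arXiv:2112.00832.

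Wang, B., Park, C., Small, D. S., and Li, F. (2024). Model-robust and efficient covariate adjustment for cluster-randomized experiments. *Journal of the American Statistical Association*, 119:2959–2971.

Young, E. H. and Shah, R. D. (2024). Sandwich regression for accurate and robust estimation in generalized linear multilevel and longitudinal models. arXiv:2412.06119.

# Supplementary Material

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

Condition on the enrollment vector and the random ordering. Their independence from $(W,A)$, together with Assumption 1, gives (R1), (R2) and the independence of $A$ and $N$.

Conversely, take $n=\sum_{k\in\mathcal K}k$ and divide the source population into disjoint blocks, one of each size $k$. In block $k$, draw $\mathbf X$ from the common law in (R2). Then draw the outcomes under treatment $a$ from $F_{ak}(\cdot\mid\mathbf X)$, independently for $a=0,1$. Draw $A$ and $N$ independently of everything else, and enroll block $N$. Assumption 1(b) follows from (R1). ∎

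### A.2 Proof of Theorem 1

**Step 1: a projection.** For a family $t$, define $\psi_t=(t_c-E_ct_c)/q_c$ on cell $c$, so that $E\psi_t^2=\sum_c\operatorname{Var}_c(t_c)/q_c$. Let $\mathcal N$ be the closed linear span of the $\psi_t$ from square-integrable null families. Let $\psi_0$ correspond to the family $(2a-1)p_k\bar Y$. Define $\varphi^*$ as $\psi_0$ minus its orthogonal projection on $\mathcal N$.

Adding linear combinations of null families to $(2a-1)p_k\bar Y$ produces exactly the families

$$
t_{ak}=(2a-1)p_k\{\bar h_{ak}-g_k(\mathbf X)\},\qquad\sum_kp_kh_{ak}=y.\tag{5}
$$

For these, $E\psi_t^2=\sum_kp_k\sum_a\operatorname{Var}_{ak}(\bar h_{ak}-g_k)/\pi_a$. The minimizing $g_k$ is $\pi_0E_{1k}(\bar h_{1k}\mid\mathbf X)+\pi_1E_{0k}(\bar h_{0k}\mid\mathbf X)$, and the inner sum then equals $Q_k(h_{1k},h_{0k})$. Hence $E\varphi^{*2}=V^*$.

The function (1) equals $\psi_t$ for a family (5) with $g_k=\widetilde\beta^\top\bar X$, where $\widetilde\beta=\pi_0\beta_1+\pi_1\beta_0$, and

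$$
h_{ak}=w(k)(y-\beta_a^\top x)+(2a-1)\pi_aw'(k)(\beta_1-\beta_0)^\top x+\widetilde\beta^\top x.
$$

This proves (b).

**Step 2: $\varphi^*$ is a gradient.** Consider a path with densities $f_s$ and score $S$. If $G$ has bounded second moments along the path, the derivative of $E_sG$ at zero is $E(GS)$. Indeed, $(\sqrt{f_s}-\sqrt{f_0})/s$ converges strongly in $L^2$ to $S\sqrt{f_0}/2$, while $G(\sqrt{f_s}+\sqrt{f_0})$ converges weakly to $2G\sqrt{f_0}$.

It follows that $\Delta$ has derivative $E(\psi_0S)$. For a bounded null family, $\sum_cE_ct_c=0$ throughout $\mathcal M$, so $E(\psi_tS)=0$. Bounded null families span a dense subspace of $\mathcal N$, because $E_{ak}\bar f^2\le\int f^2dP_a$. Thus $S\perp\mathcal N$, and the derivative of $\Delta$ equals $E(\varphi^*S)$.

**Step 3: $\varphi^*$ is a score.** Put $S=\varphi^*$. It is symmetric and has mean zero in each cell. Orthogonality to $\mathcal N$ says that $E_{ak}(S\mid Z_1)$ does not depend on $k$ and that $E_{ak}(S\mid\mathbf X)$ does not depend on $a$. Therefore the signed measures $(1+sS)F_c$ satisfy (R1) and (R2) exactly.

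Replace them with the nonnegative measures

$$
\widetilde F_c=(1+sS\,1\{|sS|\le1\})F_c.
$$

In total variation, the change is at most $s^2E_c[S^21\{|sS|>1\}]=o(s^2)$. The restrictions are thus violated by $o(s^2)$. We restore them by adding mass. Fix $y_0\in\mathcal Y$.

First, let $G_{ak}$ be the $\mathbf X$-marginal of $\widetilde F_{ak}$. Add to $\widetilde F_{ak}$ the measure with $\mathbf X$-marginal $(G_{1-a,k}-G_{ak})^+$ and all outcomes equal to $y_0$. Now (R2) holds, and the added mass is $o(s^2)$.

Second, let $P'_{ak}$ be the resulting marginal of $Z_1$, and let $O_a$ be the smallest measure that is at least $P'_{ak}$ for every $k$. With a superscript $X$ denoting the covariate marginal, put

$$
\bar P_a=O_a+(O_{1-a}^X-O_a^X)^+\otimes\delta_{y_0},\qquad R_{ak}=\bar P_a-P'_{ak}\ge0,
$$

where $\delta_{y_0}$ is a point mass. Neither $\bar P_a^X$ nor $P_{ak}'^X$ depends on $a$, so neither does $R_{ak}^X$. The total mass $\varrho_k$ of $R_{ak}$ is $o(s^2)$, since $\mathcal K$ is finite. Add $R_{ak}^{\otimes k}/\varrho_k^{k-1}$ in cell $(a,k)$, or nothing if $\varrho_k=0$. This preserves (R2) and makes every marginal of $Z_1$ in arm $a$ equal to $\bar P_a$. If some covariates must be constant within clusters, take the product conditionally on them.

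All cells now have the same mass $1+o(s^2)$. Normalize them, and leave the law of $(A,N)$ unchanged. By Proposition 1 the result lies in $\mathcal M$. Its second outcome moments are bounded, because $\bar P_a\le2P_a$ away from $\{y=y_0\}$.

The squared Hellinger distance from $\widetilde F_c$ is at most the total variation norm of the difference, which is $o(s^2)$. Also, $\{(1+sS1\{|sS|\le1\})^{1/2}-1\}/s\to S/2$ in $L^2$ by dominated convergence. We have therefore constructed a path with score $\varphi^*$.

A gradient that is a score is the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20), applied to this path, completes the proof. ∎

### A.3 Proof of Theorem 2

**(a)** Condition on the design. Each $\mathbf T_b$ has mean zero and is independent of the other half. Together with the integrability shown below, this gives unbiasedness.

Let $\alpha=(\Sigma+J^{-1}I)^{-1}\gamma$, the minimizer in (3), and let $t^\alpha=t^0-\sum_j\alpha_jt^j$. Constants below depend only on $\kappa$; note that there are at most $1/\kappa$ cells. Since $\operatorname{Var}_c\bar Y\le v$, comparison with the zero vector gives

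$$
|\alpha|^2\le J\|t^0\|_m^2\le CJv.
$$

Consider the sample covariance of $\xi$ and $\zeta$ from $s\ge2$ observations, where $|\zeta|\le1$. It is a U-statistic with kernel $(\xi_1-\xi_2)(\zeta_1-\zeta_2)/2$, whose second moment is at most $2\operatorname{Var}\xi$. Its variance is therefore at most $4\operatorname{Var}(\xi)/s$. Consequently,

$$
E|\widehat\gamma_b-\gamma|^2\le CJv/m,\qquad E\|\widehat\Sigma_b-\Sigma\|_F^2\le CJ^2/m,
$$

and boundedness also gives $E|\mathbf T_b|^2\le CJ/m$. The matrix $\widehat\Sigma_b$ is positive semidefinite, and

$$
\widehat\alpha_b-\alpha=(\widehat\Sigma_b+J^{-1}I)^{-1}\{\widehat\gamma_b-\gamma-(\widehat\Sigma_b-\Sigma)\alpha\}.
$$

Hence $E|\widehat\alpha_b-\alpha|^2\le CvJ^5/m$. By independence of the halves,

$$
E\{(\widehat\alpha_b-\alpha)^\top\mathbf T_{3-b}\}^2\le CvJ^6/m^2.
$$

The weight of a cluster in $(\mathbf T_1+\mathbf T_2)/2$ differs from $1/m_c$ by at most $C/m^2$. Replacing that average with the full-sample vector therefore changes its inner product with $\alpha$ by a centered variable of variance at most $C|\alpha|^2J/m^3$. Altogether,

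$$
mE\{\widehat\Delta-T(t^\alpha)\}^2\le CvJ^6/m.\tag{6}
$$

Since $T(t^\alpha)$ has mean $\Delta$ and variance $\|t^\alpha\|_m^2/m$, the triangle inequality gives (3).

**(b)** Almost surely, $m_c/m\to q_c$ for all $c$. Condition on such a sequence of designs. By passing to subsequences, we may assume that the weights $\omega$ converge.

For any weights, $\psi_{t^0}-\psi_0\in\mathcal N$, by taking $f=y$ in (I). Thus $\psi_{t^\alpha}\in\varphi^*+\mathcal N$, and

$$
E\psi_{t^\alpha}^2=V^*+E(\psi_{t^\alpha}-\varphi^*)^2.\tag{7}
$$

Also, $\|t\|_m^2=\{1+o(1)\}E\psi_t^2$ uniformly in $t$.

Indicators of rational boxes span a dense subspace of $L^2$ for every Borel probability law, so the $\psi_{t^j}$ span a dense subspace of $\mathcal N$. Inserting fixed, finitely supported coefficient vectors in (3) shows that the minimum of its penalized criterion has limit superior at most $V^*$. By (7), that minimum converges to $V^*$ and $\psi_{t^\alpha}\to\varphi^*$ in $L^2$. Now

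$$
\sqrt m\{T(t^\alpha)-\Delta\}=m^{-1/2}\sum_i\frac{mq_{c_i}}{m_{c_i}}\psi_{t^\alpha}(D_i),
$$

where $c_i=(A_i,N_i)$. Its difference from $m^{-1/2}\sum_i\varphi^*(D_i)$ is centered and has conditional variance tending to zero. With (6), this proves the expansion conditionally, and hence unconditionally. Regularity follows from Step 2 of Section A.2 and Le Cam's third lemma.

Finally, the minimum of the penalized criterion equals $V_0-\gamma^\top\alpha$. The law of large numbers gives $\widehat V_{0b}-V_0=o_p(1)$. Since $|\gamma|\le C(Jv)^{1/2}$,

$$
|\widehat\gamma_b^\top\widehat\alpha_b-\gamma^\top\alpha|\le|\widehat\gamma_b-\gamma|\,|\widehat\alpha_b|+|\gamma|\,|\widehat\alpha_b-\alpha|=O_p(J^3/\sqrt m).
$$

Thus $\widehat V\to V^*$ in probability. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Assumption 3(a) gives $\langle f,K_af\rangle=E[\{E(f\mid\theta)\}^2]$, so $0\le K_a\le I$. For centered $f$,

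$$
\operatorname{Var}_{ak}\bar f=\langle f,d_k(K_a)f\rangle.
$$

By Assumption 3(b), $K_ag=K_Xg$ for functions $g$ of $x$. By self-adjointness, $K_a$ also preserves their orthogonal complement $\{f:E(f\mid X)=0\}$.

Write $h_{ak}=f_{ak}+g_{ak}$, where $g_{ak}=E(h_{ak}\mid X)$. Assumption 3(b) gives $E_{ak}(\bar h_{ak}\mid\mathbf X)=\bar g_{ak}$. Hence

$$
Q_k=\sum_a\frac{\operatorname{Var}_{ak}\bar f_{ak}}{\pi_a}+\operatorname{Var}(\bar g_{1k}-\bar g_{0k}\mid N=k).
$$

The constraints become $\sum_kp_kf_{ak}=e_a$ and $\sum_kp_k(g_{1k}-g_{0k})=\eta_1-\eta_0$. Any differences satisfying the latter are feasible, by taking $g_{0k}=\eta_0$. After centering, (2) separates into three problems of the form

$$
\text{minimize }\sum_kp_k\langle h_k,d_k(K)h_k\rangle\quad\text{subject to }\sum_kp_kh_k=f.
$$

Since $d_k(K)\ge I/k$, the choice $h_k=d_k(K)^{-1}\Phi(K)f$ is well defined, and it is feasible. For this choice $d_k(K)h_k$ does not depend on $k$, so the cross term vanishes for every feasible perturbation. It is therefore optimal, with value $\langle f,\Phi(K)f\rangle$. ∎

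### B.2 Properties of $\Phi$

Let $N$ be nonconstant. By the Cauchy–Schwarz inequality,

$$
\Phi(r)=\min_{Ew(N)=1}E\{w(N)^2d_N(r)\},
$$

with unique minimizer $w_r(k)=\Phi(r)/d_k(r)$. Distinct $r$ give distinct minimizers, because $d_k(r)/d_l(r)$ is strictly monotone for $k\ne l$. The affine function $\ell_\rho(r)=E\{w_\rho(N)^2d_N(r)\}$ thus equals $\Phi$ at $\rho$ and exceeds it elsewhere. Hence $\Phi$ is strictly concave.

The functions $\Phi$ and $d_{\bar N}$ agree at 0 and 1. It follows that

$$
d_{\bar N}\le\Phi\le\Gamma d_{\bar N},\tag{8}
$$

that $\Gamma>1$, and that any maximizer $r^\circ$ defining $\Gamma$ is interior. Both $\ell_{r^\circ}$ and $\Gamma d_{\bar N}$ are tangent to the differentiable function $\Phi$ at $r^\circ$. Therefore

$$
\ell_{r^\circ}(r)=\Gamma d_{\bar N}(r)\quad\text{for all }r.\tag{9}
$$

Since $\ell_{r^\circ}>\Phi$ away from $r^\circ$, the maximizer is unique.

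### B.3 Proof of Theorem 4

**(a)** For $f\ne0$, the spectral theorem gives $\langle f,\Phi(K)f\rangle=\|f\|^2\int\Phi\,d\xi$, where $\xi$ is a probability law on $[0,1]$ whose mean is the ICC $\rho$ of $f$. By (8) and Jensen's inequality,

$$
d_{\bar N}(\rho)\le\int\Phi\,d\xi\le\Phi(\rho)\le\Gamma d_{\bar N}(\rho).
$$

The middle inequality is an equality exactly when $\xi$ is a point mass, that is, when $Kf=\rho f$. Apply this to the three terms of (4).

**(b)** In both arms let $Y=b+\epsilon$, with $b\sim N(0,r^\circ)$. For $L\ge1$, let $\epsilon$ equal $L$ or $-L$, each with probability $(1-r^\circ)/(2L^2)$, and zero otherwise. Then $V_{\rm ri}=\Phi(r^\circ)/(\pi_0\pi_1)$.

Put $f(y)=y1\{|y|\le L/2\}$. If $\epsilon=0$, then $|f(Y)-b|=|b|1\{|b|>L/2\}$. If $\epsilon\ne0$, then $|f(Y)-b|\le2|b|$. Hence $E\{f(Y)-b\}^2\to0$ as $L\to\infty$. The functions $h_{ak}=f+(k/\bar N)(y-f)$ are feasible in (2), and

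$$
\sum_kp_k\operatorname{Var}_{ak}\bar h_{ak}\longrightarrow\sum_kp_k\Big\{r^\circ+\frac{k(1-r^\circ)}{\bar N^2}\Big\}=d_{\bar N}(r^\circ).
$$

Together with (a), this shows that $V_{\rm ri}/V^*\to\Gamma$.

**(c)** For $r<1$, put $s=r/(1-r)$ and $g(x)=x/(1+sx)$. Then $d_{\bar N}(r)/\Phi(r)=Eg(N)/g(\bar N)$. Jensen's inequality under the size-biased law gives

$$
Eg(N)\ge\frac{\bar N}{1+s\bar N(1+{\rm cv}^2)}\ge\frac{g(\bar N)}{1+{\rm cv}^2}.
$$

Let $k_-$ and $k_+$ be the extreme sizes. Bounding the concave function $g$ below by its chord gives

$$
\frac{Eg(N)}{g(\bar N)}\ge\frac{(\bar N+sk_-k_+)(1+s\bar N)}{\bar N(1+sk_-)(1+sk_+)}\ge\frac{(1+z)^2}{(1+z)^2+z(\sqrt R+1/\sqrt R-2)},
$$

where $z=s\sqrt{k_-k_+}$. Since $4z\le(1+z)^2$, the last expression is at least $4\sqrt R/(1+\sqrt R)^2$.

**(d)** In arm $a$, multiply the law of $\theta$ by $1+sf_a(\theta)$ and the conditional outcome law by $1+sg_a(\theta,y)$. Here $f_a$ is bounded and centered, and $g_a$ is bounded and centered given $\theta$. This path satisfies Assumption 3. Along it, $\Delta$ has derivative $\sum_a(2a-1)E\{(f_a+g_a)Y(a)\}$.

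The Fisher information is at most its value when $\theta$ is observed, namely $\sum_a\pi_a(Ef_a^2+\bar NEg_a^2)$. By the convolution theorem, the squared derivative divided by this quantity is a lower bound on the asymptotic variance. Let $f_a$ and $g_a$ converge in $L^2$ to

$$
\frac{(2a-1)[E\{Y(a)\mid\theta\}-\mu_a]}{\pi_a}\quad\text{and}\quad\frac{(2a-1)[y-E\{Y(a)\mid\theta\}]}{\pi_a\bar N}.
$$

The derivative and the information bound both tend to $V_{\rm eq}$, which proves the claim.

**(e)** Let $\tau^2$ and $\sigma^2$ be the between- and within-cluster residual variances, averaged over the arms. By Assumption 3(b), the residual vector has mean zero given $(A,N,\mathbf X)$. Its covariance given $N$ is $\sigma^2I+\tau^2\mathbf 1\mathbf 1^\top$. The expected Gaussian score therefore vanishes at the true coefficients and $(\sigma^2,\tau^2)$, and this root is unique by assumption.

For $\pi_1=1/2$, Wang et al. (2021, proof of Theorem 1) show that the asymptotic variance is $4/E\{N/(\sigma^2+N\tau^2)\}$, evaluated at this root. By (8) and $\delta=0$, it is at most $4\Gamma(\tau^2+\sigma^2/\bar N)=\Gamma V_{\rm eq}\le\Gamma V^*$. ∎

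### B.4 Proof of Theorem 5

**Step 1: the upper bound.** Let $s_a^2$ and $\rho_a$ be the outcome variance and ICC in arm $a$. The estimator $T^\circ$ is unbiased. Applying (9) and (8) to the empirical size distributions gives

$$
\operatorname{Var}T^\circ=\sum_a\Gamma_a\frac{s_a^2d_{\bar N_a}(\rho_a)}{m_a}\le\max(\Gamma_0,\Gamma_1)V_m^*(P).
$$

**Step 2: transfer to normal laws.** Suppose that $\mathcal R(T)=\Lambda<\infty$. We claim that for every normal random-intercept law $G$ with positive variance components $\tau_a^2,\sigma_a^2$,

$$
E_G\{T-\Delta(G)\}^2\le\Lambda B,\qquad B=\sum_a\frac{\tau_a^2+\sigma_a^2/\bar N_a}{m_a}.\tag{10}
$$

We first prove this when the intercept has finite support. In arm $a$, a cluster has type $l\in\{1,\dots,L\}$ with probability $g_{al}$. Its outcomes are then i.i.d. with the $N(b_{al},\sigma_a^2)$ density $f_{al}$.

Partition $\mathbb R$ into intervals of length $\lambda$. Color them independently and uniformly from $\{1,\dots,L\}$, and let $\chi(y)$ be the color at $y$. Define

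$$
f_{al}^\chi(y)=L\,1\{\chi(y)=l\}f_{al}(y).
$$

For $j=0,1,2$, the integral $\int y^jf_{al}^\chi$ has expectation $\int y^jf_{al}$. Its variance is at most

$$
L\Big(\max_I\int_I|y|^jf_{al}\Big)\int|y|^jf_{al},
$$

where $I$ ranges over the intervals. This tends to zero as $\lambda\to0$.

Let $P^\chi$ be the law that uses the normalized $f_{al}^\chi$ in place of $f_{al}$. It satisfies Assumption 3, and under it a single outcome reveals its cluster's type. The centered type mean is then a function of $y$ that is fixed by $K_a$. The deviation of $y$ from the type mean is annihilated by $K_a$. Since $\Phi_a(1)=1$ and $\Phi_a(0)=1/\bar N_a$,

$$
V_m^*(P^\chi)=\sum_a\frac{\tau_a^2(P^\chi)+\sigma_a^2(P^\chi)/\bar N_a}{m_a},
$$

where $\tau_a^2(P^\chi)$ and $\sigma_a^2(P^\chi)$ are the between- and within-cluster variances. Consequently there are numbers $\varepsilon=\varepsilon_\lambda\to0$ and sets $\mathcal E_\lambda$ of colorings, with probability tending to one, on which

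$$
\Big|\int f_{al}^\chi-1\Big|\le\varepsilon\ \text{ for all }a,l,\qquad|\Delta(P^\chi)-\Delta(G)|\le\varepsilon,\qquad V_m^*(P^\chi)\le B+\varepsilon.
$$

Let $N_+=\sum_iN_i$. Let $p_G$ and $p^\chi$ be the joint densities of all $N_+$ outcomes under $G$ and $P^\chi$. Let $\widetilde p^\chi$ be the same expression built from the unnormalized $f_{al}^\chi$. Then:

- $\widetilde p^\chi\le(1+\varepsilon)^{N_+}p^\chi$ on $\mathcal E_\lambda$;
- $\widetilde p^\chi\le L^{N_+}p_G$ for every coloring;
- $E_\chi\widetilde p^\chi=p_G$ on the set $\mathcal S_\lambda$ where all outcomes lie in distinct intervals, because their colors are then independent.

Fix $x>0$ and put $H=\min\{|T-\Delta(G)|,x\}$. On $\mathcal E_\lambda$, the definition of $\Lambda$ gives $(E_{P^\chi}H^2)^{1/2}\le\{\Lambda(B+\varepsilon)\}^{1/2}+\varepsilon$. The three facts above yield

$$
\int_{\mathcal S_\lambda}H^2p_G\le(1+\varepsilon)^{N_+}\big[\{\Lambda(B+\varepsilon)\}^{1/2}+\varepsilon\big]^2+x^2L^{N_+}P(\mathcal E_\lambda^c).
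$$

As $\lambda\to0$, we have $G(\mathcal S_\lambda)\to1$. Letting $\lambda\to0$ and then $x\to\infty$ proves (10) for finitely supported intercepts.

Now approximate each normal intercept law weakly by finitely supported laws with the same mean and converging variances. The joint outcome densities converge pointwise, since the conditional density is bounded and continuous in the intercept. Fatou's lemma gives (10) in general.

**Step 3: the lower bound.** Take normal laws with ICC $r_a$ and total variance $s_a^2>0$ in arm $a$. Put $B_a=s_a^2d_{\bar N_a}(r_a)/m_a$, so that $B=B_0+B_1$. The two weighted means in $T^\circ$ are the generalized least-squares estimators of $\mu_1$ and $\mu_0$, with variances $V_{(a)}=\Gamma_aB_a$. Write $V_+=V_{(0)}+V_{(1)}$ and consider the submodel

$$
\mu_1=\Delta V_{(1)}/V_+,\qquad\mu_0=-\Delta V_{(0)}/V_+,\qquad\Delta\in\mathbb R.
$$

Its log-likelihood is $\Delta T^\circ/V_+-\Delta^2/(2V_+)$, up to a term free of $\Delta$. Thus $T^\circ\sim N(\Delta,V_+)$ is sufficient.

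Under squared error, a single normal observation is the almost everywhere unique minimax estimator of its mean (Lehmann and Casella, 1998, Chapter 5). By the Rao–Blackwell theorem and (10),

$$
\Gamma_0B_0+\Gamma_1B_1=V_+\le\Lambda(B_0+B_1).
$$

The $B_a$ are arbitrary positive numbers, so $\Lambda\ge\max(\Gamma_0,\Gamma_1)$. This proves (a).

**Step 4: uniqueness.** If $\Lambda=\Gamma_0=\Gamma_1$, then (10) bounds the risk of $T$ by $V_+$ throughout the submodel. Hence $E(T\mid T^\circ)$ is minimax and equals $T^\circ$. The risk of $T$ is then $V_+ +E(T-T^\circ)^2$, so $T=T^\circ$ almost surely. The normal law has a positive density, which proves (b).

**Step 5: part (c).** By (8), $mV_m^*(P)\ge v/\max\mathcal K$. Take $\alpha=0$ in (3), divide by $\{mV_m^*(P)\}^{1/2}$, and use Step 1. ∎

### B.5 Proof of Proposition 2

Let $\mathcal I=E(H_A^\top\Omega_{AN}^{-1}H_A)$. It is invertible because $H_0$ and $H_1$ stacked have full column rank. The moment estimates of the finitely many $\Omega_{ak}$ are consistent. By Slutsky's theorem, the estimator has influence function $z_{AN}^{*\top}(\bar U-H_A\vartheta)$, where $z^*_{ak}=\Omega_{ak}^{-1}H_a\mathcal I^{-1}u$. Its variance is $u^\top\mathcal I^{-1}u$, and the plug-in estimate is consistent.

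Every function (1) can be written as $z_{AN}^\top(\bar U-H_A\vartheta)$ with $E(H_A^\top z_{AN})=u$. Its covariance with the preceding influence function is

$$
E(z_{AN}^\top\Omega_{AN}z^*_{AN})=u^\top\mathcal I^{-1}u.
$$

By the Cauchy–Schwarz inequality, its variance is at least $u^\top\mathcal I^{-1}u$. ∎
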